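# Diminishing Influence: A Sharp Threshold for Temporal Dependence Discovery from Binary Time Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng, Bahadori and Liu justify forward backward Granger causality on $N$ binary time series by two assumptions. Every cause raises an activation probability by at least $\delta$ in every context, and every variable changes the law of the rest of the history by a relative amount of at most $\eta=O(1/N)$. We determine how far the second assumption can be relaxed by any method. We consider stationary series with fixed lag, mean activation rates in $[0.1,0.9]$, small $\delta$ and $N\ge1/\delta$, observed through independent windows.

There is a sharp threshold at $\eta=\delta/2$. Fix $\gamma>0$. For $\eta\le(\frac12-\gamma)\delta$, recovering the dependence structure takes $\Theta(\delta^{-2}\log N)$ samples. For $(\frac12+\gamma)\delta\le\eta\le\frac12$, it takes at least $\exp(\Omega(\eta^{2/3}/\delta))$ samples, and $\exp(O(\eta^{2/3}\delta^{-1}\log^5(1/\delta)))\log N$ samples suffice. The hard examples have dependent simultaneous updates, which the original assumptions permit. With conditionally independent updates and lag one, we prove a weaker bound, which is superpolynomial in $1/\delta$ once $\eta/\delta\gg\log^2(1/\delta)$.

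**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Time Series Analysis

**Keywords**

Granger Causality; Sample Complexity; Monotone Functions

## 1. INTRODUCTION

Activity records in social networks and neural recordings are naturally binary time series, and a basic task is to find out which series influence which. The mechanism of activation is rarely known, so guarantees that do not depend on its form are valuable.

Cheng, Bahadori and Liu [5] give such a guarantee for their forward backward approach, which averages linear Granger regressions run in the two directions of time. Their activation functions are arbitrary, except that each cause must increase the activation probability by at least $\delta$, whatever the other variables do. In exchange they assume *diminishing influence*: the dependence $\eta$ between one variable and the rest of the history is $O(1/N)$. They then show that, with unlimited data, both regressions separate causes from non-causes as $N\to\infty$.

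Since $O(1/N)$ is very small, it is natural to ask how much dependence can really be tolerated. One might expect nonlinear methods to go far beyond linear regression. After all, a cause is visible in every context, so a method needs to find only one context in which it can remove the confounding.

We show that, with polynomially many samples, they can gain only a constant factor in $\eta$. In the setting of Section 3.1, our results are as follows.

- The population forward, backward and averaged regressions remain correct for $\eta\le\delta/25$, however large $N$ is.
- For $\eta\le(\frac12-\gamma)\delta$, a pairwise rule succeeds with the optimal $\Theta(\delta^{-2}\log N)$ samples.
- For $(\frac12+\gamma)\delta\le\eta\le\frac12$, every method needs $\exp(\Omega(\eta^{2/3}/\delta))$ samples. At the threshold, the cost therefore jumps to $\exp(\Omega(\delta^{-1/3}))$.
- An exhaustive procedure matches this bound, up to a factor $\log N$ and a polylogarithmic factor in the exponent.

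Like [5], we do not require the series to be updated independently given the past. We treat that subclass separately, with a weaker lower bound.

Section 2 reviews preliminaries and related work. Section 3 states and proves the results, and Section 4 concludes.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.**

Let $\{\mathbf y^{(t)}\}$ be a stationary process in $\{0,1\}^N$, and let $P$ be the maximal lag. The *history* is $X=(\mathbf y^{(t-1)},\dots,\mathbf y^{(t-P)})$, and a *window* is $(X,\mathbf y^{(t)})$. A coordinate $j$ of $X$ specifies both a series and a lag, so a pair $(i,j)$ is a temporal dependence triplet in the language of [5]. The process is *$P$-dependent* if its values up to time $t$ are independent of those after time $t+P$.

For a function $g$ on a Boolean cube, $\Delta_lg$ is its value with coordinate $l$ set to 1, minus its value with that coordinate set to 0. We write $g\in\mathrm{Lip}(\theta)$ if $|\Delta_lg|\le\theta$ for all $l$.

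Let $\mu$ be a product measure on a cube of dimension at most $m$, with $L^2$ norm $\|\cdot\|$. The polynomials of degree at most $k$ form a space of dimension at most $(m+1)^k$, and $g^{\le k}$ is the orthogonal projection of $g$ on it. We use the Fourier tail bound [10] and the bounded differences inequality [3]:

$$\|g-g^{\le k}\|^2\le\frac1{4k}\sum_lE_\mu(\Delta_lg)^2,\tag{1}$$

$$E_\mu e^{h-E_\mu h}\le e^{\theta^2m/8}\qquad\text{for }h\in\mathrm{Lip}(\theta).\tag{2}$$

**Related Work.**

Finite-sample recovery guarantees are known for parametric binary dynamics, including independent cascades [9], generalized linear cascades [11] and Bernoulli autoregressions [8]. Time reversal has also been analyzed for bivariate linear processes [14]. We know of no earlier determination of the sample complexity for the nonparametric class of [5].

Deciding whether one variable is a cause is a confounding problem. Zeng et al. [16] give minimax bounds for unstructured discrete confounders, and Hore et al. [7] study conditional independence testing under isotonicity. We borrow from semiparametric lower bounds [12] the idea of perturbing the treatment and outcome mechanisms together.

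The closest technical work concerns learning a monotone function of $d$ uniform bits to small constant error, which takes $\exp(\tilde\Theta(\sqrt d))$ samples [4, 2, 1]. Our random function is a real-valued relative of Talagrand's random DNF [13] and of its layered version in Black [1]. Those lower bounds need hardness only on the middle layers of the cube. We must hide a cause on all but an exponentially small part of it. The answer is also different: just above our threshold it is $\exp(\tilde\Theta(d^{1/3}))$ with $d=1/\delta$, apart from the factor $\log N$.

Our upper bound uses the Fourier argument of Bshouty and Tamon [4], minimum distance estimation [15], and a greedy approximation step in the style of Frieze and Kannan [6]. The additional ingredient is a covering lemma for Lipschitz functions that controls exponential moments.

## 3. MODEL ANALYSIS

In this section, we first state the assumptions and analyze the regime below the threshold. We then prove the lower and upper bounds above it.

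### 3.1 Assumptions and the Recovery Problem

**Assumption 3.1 (Influence Significance).** *Given the past, $y_i^{(t)}=1$ with probability $f_i(X)$. For every $i$ and $j$, either $\Delta_jf_i\equiv0$, or $\Delta_jf_i\ge\delta$ everywhere. In the second case $j$ is a cause of $i$.*

**Assumption 3.2 (Diminishing Influence).** *For every $j$, we have $p_j:=\Pr(X_j=1)\in[0.1,0.9]$. Moreover, the laws $\pi_a$ of $X_{-j}$ given $X_j=a$ satisfy, pointwise,*

$$|\pi_1-\pi_0|\le\eta\,(\pi_1+\pi_0).\tag{3}$$

These are the assumptions with the same numbers in [5], with $\eta$ in place of $O(1/N)$ and an explicit form of their condition that activation rates are $\Theta(1)$. Their Assumption 3.2 has a second clause, which bounds the effect of $X_j$ on linear functions of $X_{-j}$. Our upper bounds do not need it. The examples of Theorem 3.4 satisfy it with right-hand side zero.

Let $\mathcal M(\delta,\eta)$ be the class of processes satisfying both assumptions, where $\eta\le\frac12$. Each series has at most $1/\delta$ causes. Condition (3) implies that $X$ has full support, and it is equivalent to

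$$\big|\operatorname{logit}\Pr(X_j=1\mid X_{-j})-\operatorname{logit}p_j\big|\le\log\frac{1+\eta}{1-\eta}.\tag{4}$$

The right side is at most $\min\{3\eta,\log3\}$. By averaging, (3) and (4) remain true when $X_{-j}$ is replaced by a subvector.

Let $n^*(\delta,\eta)$ be the least number of independent windows from which some procedure finds all causes of all series with probability at least $2/3$, for every process in $\mathcal M(\delta,\eta)$.

Throughout, $P$ and $\gamma\in(0,\frac14]$ are fixed. The constants $c,C>0$ depend only on them and may change from line to line. We assume that $N\ge1/\delta$ and that $\delta$ is below a constant depending on $P$ and $\gamma$. Terms $o(1)$ vanish as $\delta\to0$, uniformly in $\eta$ and $N$.

### 3.2 Analysis Below the Threshold

**Theorem 3.1.** *If $0\le\eta\le(\frac12-\gamma)\delta$, then $c\,\delta^{-2}\log N\le n^*(\delta,\eta)\le C\delta^{-2}\log N$.*

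*Proof.* Let $Y=y_i^{(t)}$, and let $f^a$ be $f_i$ with $X_j=a$. Define the contrast

$$D_{ij}=E[Y\mid X_j=1]-E[Y\mid X_j=0]=E_{\pi_1}(f^1-f^0)+(E_{\pi_1}-E_{\pi_0})f^0.$$

By (3), the total variation distance between $\pi_0$ and $\pi_1$ is at most $\eta$. Hence

$$D_{ij}\ge\delta-\eta\ \text{ for a cause},\qquad|D_{ij}|\le\eta\ \text{ otherwise}.\tag{5}$$

By Hoeffding's inequality, $C\delta^{-2}\log N$ windows estimate all contrasts with error less than $\gamma\delta$, with probability at least $2/3$. Thresholding at $\delta/2$ then succeeds.

For the lower bound, let the first $N-1$ series be independent fair coins. Let $f_N=\frac12+\delta(y_J^{(t-P)}-\frac12)$ for an unknown $J<N$. The history is uniform, so (3) holds with $\eta=0$. The law of a window has relative entropy at most $\delta^2$ with respect to the uniform law. Fano's inequality gives $n\delta^2+\log2\ge\frac23\log(N-1)$. □

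The regressions used in [5] reach the same range up to a constant factor.

**Proposition 3.2.** *Let $\eta\le\delta/25$, and consider population least squares with an intercept. For a cause, the forward coefficient, the corresponding backward coefficient and their average all exceed $\delta/4$. For a non-cause, all three are at most $\delta/5$ in absolute value.*

*Proof.* Put $v=p_j(1-p_j)$ and $\bar\eta=\eta/(1-\eta)$. Bayes' rule and (3) give $|E[X_j\mid X_{-j}]-p_j|\le2v\bar\eta$. So the best affine predictor $\hat X_j$ of $X_j$ from $X_{-j}$ has variance at most $4v^2\bar\eta^2$.

For any binary response $Z$, the coefficient of $X_j$ in the regression on $X$ is

$$\frac{\operatorname{Cov}(Z,X_j)-\operatorname{Cov}(Z,\hat X_j)}{v-\operatorname{Var}\hat X_j}.$$

This differs from $\operatorname{Cov}(Z,X_j)/v\in[-1,1]$ by at most $(\bar\eta+\bar\eta^2)/(1-\bar\eta^2)\le2\eta$.

Thus the forward coefficient is within $2\eta$ of $D_{ij}$. The backward regressors also form $P$ consecutive time steps. So the backward coefficient is within $2\eta$ of $D_{ij}\operatorname{Var}X_j/\operatorname{Var}Y$. The variance ratio lies in $[9/25,25/9]$, and (5) finishes the proof. □

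### 3.3 A Lower Bound Above the Threshold

We need a random monotone function whose values at random points are nearly independent. Identify $x\in\{0,1\}^d$ with a subset of $[d]$. Attach an independent standard exponential variable $\zeta_S$ to every $k$-subset $S$, and set

$$Z(x)=\min_{S\subseteq x}\zeta_S,$$

with $Z(x)=\infty$ if $|x|<k$. Then $Z$ is nonincreasing. For $|x|\ge k$, the variable $\binom{|x|}kZ(x)$ is standard exponential.

**Lemma 3.3.** *Let $x^1,\dots,x^n$ be independent uniform points. There are variables $Z^1,\dots,Z^n$ such that the pairs $(x^a,Z^a)$ are independent, each has the law of $(x^1,Z(x^1))$, and*

$$\Pr\big(Z^a\ne Z(x^a)\text{ for some }a\big)\le n^22^{-k}.$$

*Consequently, if $|\psi|\le1$, then $2^{-d}\sum_x\psi(x,Z(x))$ has variance at most $8\cdot2^{-k}$.*

*Proof.* Define $Z^a$ by the same minimum as $Z(x^a)$, but replace $\zeta_S$ by a fresh copy whenever $S\subseteq x^b$ for some $b<a$. Given the points, the $Z^a$ use disjoint sets of exponentials, so they are independent and have the correct laws.

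Let $q_a$ be the fraction of the $k$-subsets of $x^a$ that were replaced, or 0 if $|x^a|<k$. The two minima differ only if one of them is attained at a replaced set. This has conditional probability at most $2q_a$. Since $Eq_a\le(a-1)2^{-k}$, the first claim follows. For the second, expand the second moment and take $n=2$. □

**Theorem 3.4.** *If $(\frac12+\gamma)\delta\le\eta\le\frac12$, then*

$$n^*(\delta,\eta)\ge\exp\big(c\,\eta^{2/3}/\delta\big).$$

*The bound holds even for deciding one specified pair $(i,j)$, among $P$-dependent processes whose history coordinates are pairwise independent. It also holds for the length of a single trajectory.*

*Proof.* We build two families of processes. In the first, confounding gives a non-cause a contrast of about $\delta/2$. In the second, confounding lowers the contrast of a cause from $\delta$ to about $\delta/2$.

*Step 1: parameters.* Let $\epsilon=\gamma/4$, and let $d$ be the largest even integer with $(d+1)\delta\le\epsilon$. Choose $\rho>0$ and a nondecreasing $\Phi:[-\infty,\infty)\to[0,1]$ as follows.

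- If $\eta\le5\delta$, let $\rho=\epsilon$ and $\Phi(z)=\mathbf 1\{z>0\}$.
- If $\eta>5\delta$, let $\rho=\eta/(5\delta)$, and let $\Phi$ rise linearly from 0 at $-4\rho$ to 1 at $4\rho$.

Set $k=\lfloor\min\{d/64,\ (\rho/4)^{2/3}d^{1/3}\}\rfloor$. In both cases $k\ge c\eta^{2/3}/\delta$, and in particular $k\ge c\delta^{-1/3}$.

Call $x$ *typical* if $\big||x|-d/2\big|\le\sqrt{kd}$. A uniform point is atypical with probability at most $2e^{-2k}$. For typical $x$, put

$$z(x)=\log\binom{|x|}k-\log\binom{d/2}k=\sum_{a=0}^{k-1}\log\frac{|x|-a}{d/2-a}.$$

All numerators and denominators exceed $d/4$, so $|z(x)|\le4k\sqrt{kd}/d\le\rho$.

*Step 2: the confounder.* Define the nondecreasing functions

$$H(x)=\log\frac{\log2}{\binom{d/2}kZ(x)},\qquad V(x)=(1-\epsilon)\Phi(H(x)).$$

For typical $x$, the variable $\Gamma(x)=H(x)-z(x)$ has the law of a shifted Gumbel variable $\Gamma$, with median 0 and density at most $1/e$.

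Let $\beta(z)=E[\operatorname{sgn}(\Gamma)\Phi(z+\Gamma)]$ for $|z|\le\rho$. In the first case of Step 1,

$$\beta(z)\ge\tfrac12-|z|/e\ge(1-\epsilon)/2.$$

In the second case,

$$\beta(z)=E|\Phi(z+\Gamma)-\Phi(z)|\ge\frac{E\min(|\Gamma|,1)}{8\rho}\ge\frac1{16\rho}.$$

For typical $x$ define

$$u(x)=\frac{\delta\operatorname{sgn}\Gamma(x)}{4(1-\epsilon)\beta(z(x))},$$

and let $u(x)=0$ otherwise. The bounds on $\beta$ give $|u|\le\eta/(1+\epsilon)$ in both cases. Write $E_\zeta$ for expectation over the exponentials. For every typical $x$,

$$E_\zeta u(x)=0,\qquad E_\zeta[u(x)V(x)]=\delta/4.\tag{6}$$

*Step 3: two laws.* For $\iota\in\{0,1\}$ and fixed $\zeta$, define a law $Q_\iota$ of a triple $(x,\sigma,Y)$. The point $x$ is uniform. The sign $\sigma\in\{-1,1\}$ has conditional mean $(-1)^\iota u(x)$. Finally,

$$\Pr(Y=1\mid x,\sigma)=\delta\big(|x|+\tfrac12\big)+V(x)+\iota\delta\sigma/2\in[0,1].\tag{7}$$

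Every coordinate of $x$ increases (7) by at least $\delta$. Switching $\sigma$ from $-1$ to $1$ increases it by exactly $\iota\delta$.

Fix a typical $x$ and average over $\zeta$. By (6), for both values of $\iota$,

$$E\sigma=0,\qquad EY=\delta\big(|x|+\tfrac12\big)+E_\zeta V(x),\qquad E[\sigma Y]=(-1)^\iota\frac\delta4+\iota\frac\delta2=\frac\delta4.$$

These moments determine the law of $(\sigma,Y)$. Also, for fixed $\zeta$, the conditional law of $(\sigma,Y)$ depends only on $(x,Z(x))$. Lemma 3.3 therefore gives

$$\mathrm{TV}\big(E_\zeta Q_0^{\otimes n},E_\zeta Q_1^{\otimes n}\big)\le2n^22^{-k}+2ne^{-2k}.\tag{8}$$

*Step 4: pairwise independence.* Let $\tilde u=u-u^{\le1}$, where the projection is taken under the uniform measure. For typical $x$ we have $E_\zeta\Phi(H(x))\in[\frac3{16},\frac{13}{16}]$. In the first case this follows from the density bound. In the second, it follows from $\Phi(z(x))\in[\frac38,\frac58]$ and the fact that $\Gamma$ has median 0.

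Apply the variance bound of Lemma 3.3 to the average of $V$, and to the $d+1$ Fourier coefficients of $u^{\le1}$, which have mean zero. Since $(d+1)2^{-k/6}=o(1)$, the event

$$\mathcal E=\Big\{\|u^{\le1}\|_\infty\le2^{-k/3},\quad0.15\le2^{-d}\textstyle\sum_xV(x)\le0.85\Big\}$$

has probability $1-o(1)$. On $\mathcal E$ we have $|\tilde u|\le\eta$. Let $\tilde Q_\iota$ be $Q_\iota$ with $\tilde u$ in place of $u$.

Under $\tilde Q_\iota$, the pair $(x,\sigma)$ has mass function $2^{-d-1}(1+(-1)^\iota\sigma\tilde u(x))$. Its coordinates are unbiased and pairwise independent, because $\tilde u^{\le1}=0$. Any two values of the mass function have ratio at most $(1+\eta)/(1-\eta)$, so it satisfies (3). Moreover $EY\in[0.1,0.9]$.

*Step 5: the time series.* For $\zeta\in\mathcal E$, let the triples $(x^{(t)},\sigma^{(t)},Y^{(t+P)})$ be independent with law $\tilde Q_\iota$, and encode $\sigma$ as a bit. Fill the other $N-d-2$ series with independent fair coins.

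This process is stationary and $P$-dependent. All series except $Y$ have constant activation probability $\frac12$, so Assumption 3.1 follows from (7). Within one history, the blocks $(x^{(s)},\sigma^{(s)})$ and the bits $Y^{(s)}$ come from $2P$ different triples and are independent. Thus Step 4 gives Assumption 3.2 and pairwise independence. The variable $\sigma^{(t-P)}$ is a cause of $Y^{(t)}$ exactly when $\iota=1$.

Draw $\zeta$ conditionally on $\mathcal E$. This conditioning, together with the passage from $Q_\iota$ to $\tilde Q_\iota$, moves each mixture in (8) by at most $\Pr(\mathcal E^c)+n2^{-k/3}$. So for $n\le2^{k/4}$, the two resulting laws of $n$ triples are at distance $o(1)$. A procedure with success probability $2/3$ would force this distance to be at least $1/3$.

A window is a function of at most $2P+2$ triples and independent coins. A trajectory of length $T$ uses $T+P$ triples. The theorem follows. □

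Theorem 3.4 applies to every function of the data, and hence to every way of combining the two time directions. With $\delta=\eta=1/N$, its examples satisfy both clauses of the diminishing influence assumption in [5], yet they require $\exp(\Omega(N^{1/3}))$ observations. This does not contradict [5], where $\delta$ is fixed and the data are unlimited.

### 3.4 A Nearly Matching Upper Bound

The plan is to reweight the histories toward a product measure under which the activation function has small total influence. There the function has a simple approximation, and subtracting it removes most of the confounding.

The difficulty is that the law of the history is unknown and can be far from every product measure. The next lemma shows that a short list of weights is enough. In this subsection, $m=\lceil2/\delta\rceil$ and $L=\log m$. In the first two lemmas, $\mu$ is a product measure with full support on a cube of dimension at most $m$, and $E=E_\mu$.

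**Lemma 3.5.** *Let $\theta^2m\ge1$, and let $\mathcal H\subseteq\mathrm{Lip}(\theta)$ consist of functions with $\|h\|_\infty\le m^2$. There is a subset $\hat{\mathcal H}\subseteq\mathcal H$ with $\log|\hat{\mathcal H}|\le\exp(C\theta^2mL^3)$ such that every $h\in\mathcal H$ has an $\hat h\in\hat{\mathcal H}$ satisfying*

$$Ee^{h-\hat h}\le e^4\qquad\text{and}\qquad Ee^{\hat h-h}\le e^4.$$

*Proof.* Let $\mathcal G_r$ be the set of probability densities $G$ with respect to $\mu$ such that $\log G\in\mathrm{Lip}(2r\theta)$. Put $R=\lceil\log_2(2m^2)\rceil$, $\vartheta=2R\theta$ and $k=\lceil64\vartheta^2m\rceil$.

*Step 1: a net of densities.* Let $G\in\mathcal G_r$ with $r\le R$. If $\vartheta\le1$, then $|\Delta_l\sqrt G|\le\vartheta\sqrt G$ pointwise. By (1), $\sqrt G$ is then within $1/16$ of its projection of degree at most $k$. If $\vartheta>1$, the same holds because $k\ge m$.

Let $\mathcal N_r\subseteq\mathcal G_r$ be a maximal $\frac14$-separated set for the distance $\|\sqrt G-\sqrt{G'}\|$. The projections of the square roots are $\frac18$-separated points of a unit ball. Hence $|\mathcal N_r|\le17^{(m+1)^k}$. Put $\mathcal N=\bigcup_{r=1}^R\mathcal N_r$.

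Since $E\log G\le0$, inequality (2) gives $\|G\|^2\le B:=e^{\vartheta^2m/2}$ for all $G\in\mathcal N$.

*Step 2: representatives.* Given $h$, start from $v=0$. While some $G\in\mathcal N$ has $|E[G(h-v)]|>\frac12$, add $\pm G/(2B)$ to $v$, using the sign of that expectation. Each step lowers $\|h-v\|^2$ by at least $1/(4B)$. So there are at most $4Bm^4$ steps, and at most $(2|\mathcal N|+1)^{4Bm^4}$ possible final values of $v$.

For each final value that occurs, put one function producing it into $\hat{\mathcal H}$. This set has the claimed size. If $\hat h$ is the representative of $h$, then $u=h-\hat h$ lies in $\mathrm{Lip}(2\theta)$, and

$$|E[Gu]|\le1\qquad\text{for all }G\in\mathcal N.\tag{9}$$

*Step 3: exponential moments.* Let $a_r=\sup_{G\in\mathcal G_r}|E[Gu]|$. For $G\in\mathcal G_r$, the density $G'=Ge^{\pm u}/E[Ge^{\pm u}]$ belongs to $\mathcal G_{r+1}$. Its relative entropy with respect to $G$ is nonnegative, so

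$$\log E[Ge^{\pm u}]\le\pm E[G'u]\le a_{r+1}.\tag{10}$$

The map $t\mapsto\cosh\sqrt t$ is convex. Jensen's inequality and (10) thus give $(E[Gu^2])^{1/2}\le a_{r+1}+1$ for every $G\in\mathcal G_r$.

For $1\le r\le R$, choose $\hat G\in\mathcal N_r$ within $\frac14$ of $G$. By (9) and the Cauchy–Schwarz inequality,

$$|E[Gu]|\le1+\big\|\sqrt G-\sqrt{\hat G}\big\|\,\big\|\big(\sqrt G+\sqrt{\hat G}\big)u\big\|\le1+\tfrac12(a_{r+1}+1).$$

That is, $a_r-3\le(a_{r+1}-3)/2$. Since $a_{R+1}\le2m^2\le2^R$, we obtain $a_1\le4$. Now apply (10) with $r=0$ and $G=1$. □

**Lemma 3.6.** *Let $I\ge1$ and $0<b\le1$. There is a family $\mathcal F$ of $[0,1]$-valued functions with $\log|\mathcal F|\le\exp(CLI/b)$ and the following property. Every nondecreasing $[0,1]$-valued $f$ with $\sum_lE\Delta_lf\le I$ has a $g\in\mathcal F$ with $E|f-g|\le b$.*

*Proof.* Let $J=\lceil2/b\rceil$ and $k=\lceil2I/b\rceil$. Let $\mathcal F$ consist of the averages of $J$ indicators $\mathbf 1\{q>\frac12\}$, where each $q$ has degree at most $k$. By the Sauer–Shelah lemma there are at most $(2^m+1)^{(m+1)^k}$ such indicators. This gives the size bound.

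Put $\chi_t=\mathbf 1\{f>t\}$ and $\hat\chi_t=\mathbf 1\{\chi_t^{\le k}>\frac12\}$. By (1) and monotonicity,

$$\int_0^1E|\chi_t-\hat\chi_t|\,dt\le\frac1k\int_0^1\sum_lE\Delta_l\chi_t\,dt\le\frac Ik\le\frac b2.$$

So for some $\omega\in(0,1)$, the average error over the levels $t=(a-\omega)/J$, $a=1,\dots,J$, is at most $b/2$. The average of $\chi_t$ over these levels is within $1/J$ of $f$. Take $g$ to be the average of the corresponding $\hat\chi_t$. □

We now show that a short list of statistics separates any two processes with different causes. Put

$$\Lambda=m\min\{1,\eta^{2/3}L^5\},\qquad\tau=\delta/1000.$$

**Lemma 3.7.** *Let $\delta/2\le\eta\le\frac12$. For each set $U$ of at most $m$ coordinates there is a family $\Psi_U$ of functions $\psi(X_U,Y)$, with $\log|\Psi_U|\le e^{C\Lambda}$ and $\|\psi\|_\infty\le e^{C\Lambda}$, that has the following property.*

*Take two processes in $\mathcal M(\delta,\eta)$ such that $j$ is a cause of $i$ in the first but not in the second. Let $U$ be the union of the two sets of causes of $i$, with $j$ removed, and let $Y=y_i^{(t)}$. Then for some $\psi\in\Psi_U$ and $a\in\{0,1\}$, the two values of $E[\psi\mid X_j=a]$ differ by more than $\tau$.*

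*Proof.* Primes refer to the second process. Let $\pi_a,\pi'_a$ be the laws of $X_U$ given $X_j=a$. Let $f$ and $f^1\ge f+\delta$ be the first activation function at $X_j=0$ and at $X_j=1$. Let $f'$ be the second activation function. All three are nondecreasing functions of $X_U$. By (3),

$$\pi_1\ge\pi_0/3,\qquad|\pi_1-\pi_0|\le4\eta\pi_0,\tag{11}$$

and likewise with primes. We specify the statistics as we go, suppose that all their conditional means agree to within $\tau$, and derive a contradiction.

If $\Lambda=m$, use $W=2^m\mathbf 1\{X_U=x\}$ and $WY$ for every $x$. Choose $x$ with $\pi_0(x)\ge2^{-m}$. Then $E_{\pi_a}W\ge\frac13$ for both $a$. Hence $f(x)$ and $f^1(x)$ are both within $6\tau$ of $f'(x)$, a contradiction. From now on, $\Lambda=\eta^{2/3}mL^5$.

*Step 1: a product measure with small influence.* Include the statistics $X_l$ for $l\in U$. By (4), the means $q_l=E_{\pi_0}X_l$ and $q'_l=E_{\pi'_0}X_l$ lie in $[\frac1{28},\frac{27}{28}]$. They differ by at most $\tau$.

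Consider the product measure with means $q_l+r$, for $0\le r\le\eta^{1/3}/100$. The derivative in $r$ of the expectation of $f+f'$ is the expectation of $\sum_l\Delta_l(f+f')$. As $0\le f+f'\le2$, this derivative is at most $200\eta^{-1/3}$ for some $r$.

Round these means to multiples of $1/m$, and call the resulting product measure $\mu$. Its means lie in $[\frac1{50},\frac{49}{50}]$. Rounding increases the mass of a point by a factor of at most $(1+50/m)^m\le C$. Hence

$$\sum_lE_\mu\Delta_l(f+f')\le I:=C\eta^{-1/3}.$$

Lemma 3.6, with $b=10^{-6}\delta/\eta$, gives $g,g'\in\mathcal F$ such that $E_\mu|f-g|\le b$ and $E_\mu|f'-g'|\le b$. Here $\log|\mathcal F|\le e^{C\Lambda}$.

*Step 2: a weight.* Let $F=\pi_0/\mu$ and $F'=\pi'_0/\mu$. The increment $\Delta_l\log F$ is a conditional logit under $\pi_0$ minus the logit of the $l$th mean of $\mu$. By (4), and since $\tau,1/m\le\eta$, both $\log F$ and $\log F'$ lie in $\mathrm{Lip}(\theta)$ for $\theta=C\eta^{1/3}$. We take $C\ge1$, so that $A:=\theta^2m\ge1$.

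Apply (2) to $\pm\log F$ and use $E_\mu F=1$. This gives $E_\mu[1/F]\le e^{A/4}$. By Markov's inequality, the set $S=\{F\ge e^{-A}\}$ has $\mu(S)\ge\frac12$.

The function $h=\log(F+F'+e^{-A})$ lies in $\mathrm{Lip}(\theta)$ and takes values in $[-A,5m]$. Apply Lemma 3.5, with $L\theta$ in place of $\theta$, to $L$ times the class of all functions with these two properties. We obtain an $\hat h\ge-A$, from a list of log-size at most $e^{C\Lambda}$, such that $w=e^{h-\hat h}$ satisfies

$$E_\mu w^{L}\le e^4,\qquad E_\mu w^{-L}\le e^4.$$

Include the statistic $W=e^{-\hat h}\le e^A$. We have $W(F+F')\le w$ everywhere, and $W(F+F')\ge w/2$ on $S$. Since $L\ge4$, we also have $E_\mu[1/w]\le e$. By the Cauchy–Schwarz inequality,

$$E_{\pi_0}W+E_{\pi'_0}W\ge\frac{\mu(S)^2}{2E_\mu[1/w]}\ge\frac1{8e}.$$

The two terms on the left differ by at most $\tau$, so

$$E_{\pi_0}W\ge1/50.\tag{12}$$

By Hölder's inequality and $b\ge m^{-2}$,

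$$E_{\pi_0}[W|f-g|]\le(E_\mu w^L)^{1/L}\,b^{1-1/L}\le e^3b=:\xi.\tag{13}$$

In the same way, $E_{\pi'_0}[W|f'-g'|]\le\xi$.

*Step 3: the adjusted contrast.* Include the statistic $W\operatorname{sgn}(g'-g)(Y-g)$. Given $X_j=0$, its mean is at most $\xi$ in the first process. In the second, it is at least $E_{\pi'_0}[W|g'-g|]-\xi$. Therefore

$$E_{\pi'_0}[W|f'-g|]\le3\xi+\tau.\tag{14}$$

Finally, include $W(Y-g)$, and consider its mean given $X_j=1$ minus its mean given $X_j=0$. By (11)–(13), in the first process this contrast is

$$E_{\pi_1}[W(f^1-f)]+(E_{\pi_1}-E_{\pi_0})[W(f-g)]\ge\frac\delta{150}-4\eta\xi.$$

By (11) and (14), in the second process it is at most $4\eta(3\xi+\tau)$. The two contrasts differ by at most $2\tau$. Thus $\delta/150\le16\eta\xi+4\tau<\delta/200$, a contradiction.

To define $\Psi_U$ without knowing the processes, include these statistics for every grid measure $\mu$, every $\hat h$ in its list, and all $g,g'\in\mathcal F$. There are at most $(m+1)^m$ grid measures, so the stated bounds hold. □

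**Theorem 3.8.** *If $\delta/2\le\eta\le\frac12$, then*

$$n^*(\delta,\eta)\le\exp\Big(\frac C\delta\min\big\{1,\ \eta^{2/3}\log^5(1/\delta)\big\}\Big)\log N.$$

*Proof.* Estimate $E[\psi(X_U,y_i^{(t)})\mid X_j=a]$ by its sample average, for all $i,j,a$, all $|U|\le m$ and all $\psi\in\Psi_U$. Output the causes of any process in $\mathcal M(\delta,\eta)$ whose conditional means are all within $\tau/2$ of the estimates.

Since $\Lambda\ge m^{1/3}$, powers of $m$ are absorbed by $e^{C\Lambda}$. So the logarithm of the number of estimates is at most $e^{C\Lambda}\log N$. Each statistic is bounded by $e^{C\Lambda}$, and each conditioning event has probability at least $0.1$.

By Hoeffding's inequality, with a larger $C$, a sample of $e^{C\Lambda}\log N$ windows makes all errors at most $\tau/2$ with probability at least $2/3$. On this event the true process is a valid choice. By Lemma 3.7, every valid choice has the same causes. □

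### 3.5 Analysis of Independent Updates

In Theorem 3.4, the variables $x^{(t)}$ and $\sigma^{(t)}$ are drawn jointly. Many models update all series independently given the past. The problem remains hard for such processes, at a slightly larger value of $\eta$.

**Theorem 3.9.** *Let $P=1$, $108\delta\le\eta\le\frac12$ and $d=\lfloor\sqrt{\eta/(108\delta)}\rfloor$. For the processes in $\mathcal M(\delta,\eta)$ with conditionally independent updates, recovery needs at least $2^{d/2}/5$ windows, or a trajectory of at least that length.*

*Proof.* For $x\in\{0,1\}^d$, let $s=s(x)=4|x|-2d$, and let the $\xi=\xi(x)$ be independent random signs. Put $\alpha=\eta/(9d)$ and $\beta=1/(12d)$, so that $\alpha\beta\ge\delta$. For $\iota\in\{0,1\}$, define a triple by taking $x$ uniform, $E[\sigma\mid x]=\alpha(s+\xi)$, and

$$\Pr(Y=1\mid x,\sigma)=\tfrac12+\beta(s+r_\iota\xi)+\frac{\iota\delta}2(\sigma-\alpha s),\qquad r_\iota=1-\frac{\iota\delta(1-\alpha^2s^2)}{2\alpha\beta}\in[0,1].$$

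This probability is within $\frac14+\delta$ of $\frac12$. Each coordinate of $x$ raises it by at least $2\beta-2\alpha\delta\ge\delta$, and raises the probability that $\sigma=1$ by at least $\alpha\ge\delta$. The effect of $\sigma$ on $Y$ is $\iota\delta$.

Let $w^{(t)}$ consist of $d$ fair coins, and set $x^{(t)}=w^{(t-1)}$. Draw $\sigma^{(t)}$ from $w^{(t-1)}$, and $Y^{(t+1)}$ from $(x^{(t)},\sigma^{(t)})$, by the rules above. Fill the other series with fair coins. The updates are conditionally independent and satisfy Assumption 3.1.

At a fixed time, the blocks $w$, $(x,\sigma)$ and $Y$ are independent. In the middle block, $|\alpha(s+\xi)|\le\eta/3$. So all marginal and conditional odds there are within a factor $(1+\eta/3)/(1-\eta/3)$ of 1, which gives (4) and Assumption 3.2.

Fix $x$ and average over $\xi(x)$. For both values of $\iota$,

$$E\sigma=\alpha s,\qquad EY=\tfrac12+\beta s,\qquad\operatorname{Cov}(\sigma,Y)=\alpha\beta.$$

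Hence the two mixtures agree whenever the sampled points $x$ are distinct. Either $n$ windows or a trajectory of length $n$ involves at most $4n$ triples. The total variation distance is therefore at most $8n^22^{-d}$, and success requires it to be at least $\frac13$. □

### 3.6 Summary and Discussion

Suppose that $N$ is at most polynomial in $1/\delta$. Then Theorems 3.1, 3.4 and 3.8 give the following picture, where $\tilde\Theta$ hides powers of $\log(1/\delta)$.

| Dependence $\eta$ | Sample complexity $n^*$ |
|---|---|
| $\eta\le(\frac12-\gamma)\delta$ | $\Theta(\delta^{-2}\log N)$ |
| $(\frac12+\gamma)\delta\le\eta\le\frac12$ | $\exp(\tilde\Theta(\eta^{2/3}/\delta))$ |
| $\eta\in(0,\frac12]$ fixed | $\exp(\Theta(1/\delta))$ |

The same table describes the length of a single trajectory when the class is restricted to $P$-dependent processes. Windows spaced $2P+1$ apart are then independent. The lower-bound examples in Theorems 3.1 and 3.4 are $P$-dependent, and the relative entropy bound in Theorem 3.1 holds per time step.

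Informally, the exponent comes from the following balance. With $e^k$ samples, a method can inspect Hamming weights up to about $\sqrt{kd}$ away from their mean, where $d\approx1/\delta$. A bounded monotone function can keep unlearnable fluctuations of size only about $\sqrt d/k^{3/2}$ across this whole range. The confounding is $\eta$ times this size, and it reaches $\delta$ when $k\approx\eta^{2/3}/\delta$.

## 4. CONCLUSION AND FUTURE WORK

For the binary model of [5], we showed that the dependence allowed by the diminishing influence assumption can be raised from $O(1/N)$ to almost $\delta/2$. Beyond this point, no method succeeds with a number of samples polynomial in $1/\delta$ and $\log N$. Population forward backward regression already reaches this range up to a constant factor. Above the threshold, we determined the sample complexity up to a factor $\log N$ and logarithmic factors in the exponent.

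Several questions remain open. The procedure in Theorem 3.8 is exhaustive, and we make no claim about its running time. We have not resolved the critical window $\eta/\delta\to\frac12$. For conditionally independent updates with lag one, our bounds locate the end of the polynomial regime only between $\eta\approx\delta/2$ and $\eta\approx\delta\log^2(1/\delta)$, and they do not determine the exponent beyond it.
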